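# Global Convergence of Fiber-Sampled Stochastic Mirror Descent for Over-Parameterized Tensor Decomposition Under Non-Euclidean Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiber-sampled stochastic mirror descent is a scalable way to fit canonical polyadic models under non-Euclidean losses, but its known guarantees concern stationary points. This work shows that, given enough components and a random signed initialization, it converges globally at a rate that does not depend on the size of the tensor. The data tensor, of order $N$, is arbitrary, and the loss is any convex Lipschitz function. With a constant step size, $T$ single-fiber iterations of the SmartCPD algorithm of Pu, Ibrahim, Fu and Hong come within $O(\Lambda T^{-1/(2N)})$ of the best loss among tensors of normalized nuclear norm at most $\Lambda$. The number of components is polynomial in $T$. The analysis also yields a variant that reaches accuracy $\varepsilon$ from $O(\Lambda^2/\varepsilon^2)$ fibers and a dimension-free number of further entries, in time linear in the side length $I$. For large tensors this sample size is minimax optimal. The full-gradient and entry-sampled versions of the algorithm have no dimension-free guarantee. Under the standard conjecture on planted noisy XOR, every efficient method based on uniformly sampled entries needs $I^{N/2-o(1)}$ of them.

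## I. Introduction

*Canonical polyadic decomposition* (CPD) represents a tensor as a sum of rank-one terms. For binary, count or contaminated data, the fit is usually measured by a likelihood or a robust loss instead of least squares [2]. The gradient of such a loss is generally a dense tensor, so large problems are handled by sampling.

Two sampling schemes are in use. Kolda and Hong [3] sample individual entries. Pu, Ibrahim, Fu and Hong [1], following [4], [5], sample *fibers*, obtained by fixing all indices but one, and update one factor matrix by a *stochastic mirror descent* (SMD) step. Their algorithm is called SmartCPD. They prove convergence to stationarity and report that it needs far fewer samples than the entry-sampled method.

This leaves two questions. Does the algorithm find a good model, and not merely a stationary one? Is a fiber intrinsically more useful than the same number of scattered entries? We answer both affirmatively for over-parameterized models with signed factors.

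### A. Prior Works

The analyses in [1], [5] and the general theory of nonconvex SMD [6] bound stationarity measures for CPD. Such bounds do not control the loss, since the zero model is stationary for every data tensor.

With uniformly sampled entries, global guarantees meet a computational barrier. For an $I\times\cdots\times I$ tensor of order $N$, $O(I)$ binary observations suffice statistically [7], but the estimator is not known to be efficiently computable. Efficient methods use about $I^{N/2}$ entries, and there is strong evidence that this is necessary [8], [9].

Structured sampling avoids the barrier when the data tensor is itself low-rank, possibly up to additive noise [10]–[12]. For least squares, sampled columns or fibers also give additive error bounds on arbitrary data [13], [14]. These methods extract subspaces from the data, which need not be the right subspaces for another loss. Schemes for dense optimization problems [15] handle general objectives, but take time exponential in the inverse accuracy. Over-parameterized descent has been analyzed for least squares with full access to an exactly low-rank tensor [16], [17].

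**Table I.** Guarantees at fixed order, model complexity and accuracy.

| Work | Sampling | Data and loss | Guarantee | Entries read |
|---|---|---|---|---|
| [1] | fibers | arbitrary, general loss | stationarity | – |
| [7] | entries | planted binary model | global, not efficient | $O(I)$ |
| [8], $N=3$ | entries | noisy, $\ell_1$ loss | global | $\tilde O(I^{3/2})$ |
| [10]–[12] | structured | low-rank data | recovery | $\tilde O(I)$ |
| [16], [17] | none | low-rank, least squares | global | $I^N$ |
| **This work** | fibers | arbitrary, convex Lipschitz loss | global | $O(I)$ |

Our proofs use two classical tools: the regret bound of online gradient descent [18] and the worst-case analysis of the Widrow–Hoff rule [19]. The parameter regime is related to lazy training [20] and its higher-order versions [21]. The idea that gradient steps first create features and then fit them appears in [22]. Here the features are created by the sampling noise, throughout the run.

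### B. Contributions

- **Global convergence of SmartCPD.** The update rule of [1] competes with every tensor of bounded nuclear norm, on arbitrary data (Theorem 1). The numbers of iterations and components do not depend on the dimensions. No incoherence, conditioning or generative assumption is made.
- **Optimal sample size in linear time.** A variant attains excess loss $2^N\Lambda/\sqrt K$ from $K$ fibers per mode and $K^{N+1}$ entries (Theorem 2). For large tensors, no algorithm reading as many entries does better, up to a factor depending on $N$ (Theorem 3).
- **Separation between sampling schemes.** The dimension-free guarantee fails if the sampled fiber is replaced by the full gradient or by scattered entries (Theorem 4).

### C. Notation

The order $N\ge2$ is fixed, and constants in $O(\cdot)$ may depend on it. Tensors are indexed by $i\in\mathcal I=[I_1]\times\cdots\times[I_N]$. The outer product is $\circ$, and $w\circ_n f$ places the vector $w$ in mode $n$ and the order-$(N-1)$ tensor $f$ in the other modes.

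Inner products over data indices are *averages*: $\langle u,v\rangle=I_n^{-1}\sum_k u(k)v(k)$ on $\mathbb R^{I_n}$, and likewise for tensors. Thus $\|\cdot\|$ is the root-mean-square norm. The ordinary Frobenius norm is $\|\cdot\|_F$.

## II. CPD Under Non-Euclidean Losses

Given a data tensor $X$, the objective is
$$
F(M)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\ell(X_i,M_i),\qquad M=\sum_{r=1}^R A_1(:,r)\circ\cdots\circ A_N(:,r). \tag{1}
$$
The normalized nuclear norm and our benchmark are
$$
\|M\|_*=\min\Big\{\sum_q|\lambda_q|:\ M=\sum_q\lambda_q\,u_{1q}\circ\cdots\circ u_{Nq},\ \|u_{nq}\|=1\Big\},
$$
$$
\mathrm{OPT}_\Lambda=\min_{\|M\|_*\le\Lambda}F(M).
$$
A rank-$R_0$ model with factor entries in $[-1,1]$ has $\|M\|_*\le R_0$, whatever the dimensions. So $\mathrm{OPT}_{R_0}$ is at most the global minimum of (1) over all such models.

**Assumption 1.** Each function $\ell(x,\cdot)$ is convex and $1$-Lipschitz on $\mathbb R$. We write $\ell'$ for a fixed choice of subgradient.

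The following cases are covered.

- **Binary data.** The logistic loss $\ell(x,v)=\log(1+e^v)-xv$ and the hinge loss satisfy the assumption.
- **Robust fitting.** So do the absolute, quantile and Huber losses.
- **Count and continuous data.** Suppose $\ell(x,\cdot)$ is convex and $L$-Lipschitz on a closed interval $J$, and let $\Pi_J$ denote clipping to $J$. Then $\tilde\ell(x,v)=\ell(x,\Pi_Jv)/L+\operatorname{dist}(v,J)$ satisfies the assumption. Moreover $\ell(x,\Pi_Jv)\le L\tilde\ell(x,v)$, with equality on $J$. Hence our bounds for $\tilde\ell$, multiplied by $L$, hold for the clipped output against all benchmark tensors with entries in $J$. For bounded data this includes least squares and the Poisson loss with log link. If $J\subset(0,\infty)$ is compact, it also includes the $\beta$-divergences with $1\le\beta\le2$.

**Remark 1.** The output may have larger rank and norm than the benchmark. Some relaxation of this kind is to be expected. For $\ell(x,v)=-xv$, computing $\mathrm{OPT}_1$ amounts to computing the spectral norm of $X$. For $N\ge3$ this has no fully polynomial approximation scheme unless P = NP [23].

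## III. Proposed Approach

### A. Preliminaries

Let $\phi$ be a convex scalar function, $D_\phi$ its Bregman divergence summed over matrix entries, and $\mathcal A_n$ a convex constraint set. Let $M^t$ be the model at iteration $t$, and define the *residual* $G^t_i=\ell'(X_i,M^t_i)\in[-1,1]$.

> **Algorithm 1 (SmartCPD [1], one fiber per iteration).**
> Initialize all factor entries independently and uniformly in $\{\pm\tau\}$. For $t=0,\dots,T-1$:
> 1. Draw $n=n_t\in[N]$ and $j_t\in\mathcal I$ independently and uniformly.
> 2. Let $g_t\in\mathbb R^{I_n}$ be the mode-$n$ fiber of $G^t$ through $j_t$, and let $h_t(r)=\prod_{m\ne n}A^t_m(j_{t,m},r)$.
> 3. Set $A_n^{t+1}=\arg\min_{A\in\mathcal A_n}\ \eta\,g_t^\top Ah_t+D_\phi(A,A_n^t)$, and keep the other factors.

In the normalization of [1], the step size is $\eta I_n$. An iteration reads one fiber of $X$ and costs $O(RI_n)$ scalar operations and mirror updates.

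**Assumption 2.** For some $c\in(0,1]$, each $\mathcal A_n$ contains $[-c,c]^{I_n\times R}$, and $\phi$ is twice continuously differentiable on $[-c,c]$ with $|\phi''(a)-1|\le|a|/c$.

Given $\Lambda>0$ and an integer $T\ge\Lambda^{2N}$, we use the parameters
$$
\begin{gathered}
\gamma=\Lambda T^{-1/(2N)},\qquad \rho=(8N)^{-N-1}T^{-3},\qquad Q=\rho^{1-2N}T^{1-N},\\
\tau=(\gamma Q/R)^{1/N},\qquad \eta=\rho\,\tau^{2-N},
\end{gathered}\tag{2}
$$
and require
$$
R\ge(4Q/c)^{N+1},\qquad \min_n I_n\ge3NT^2Q. \tag{3}
$$
Since $Q=O(T^{5N-2})$, both thresholds are polynomial in $T$. Remark 2 removes the condition on the dimensions.

### B. The Effect of Fiber Sampling

In high dimension, a randomly initialized component is nearly orthogonal to every fixed rank-one tensor. The mean gradient therefore carries almost no signal.

The noise behaves differently. An iteration adds the *same* vector $g_t$ to every column of $A_n$, with nearly independent random signs. The columns thus acquire a covariance in the directions of the sampled residual fibers, and later updates act on the model through these covariances.

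To state this precisely, put $g_{t,m}=g_t$ if $n_t=m$ and $g_{t,m}=0$ otherwise. Define
$$
\Sigma^t_m(k,k')=\frac1T\sum_{s<t}g_{s,m}(k)\,g_{s,m}(k').
$$
Starting from $Y^0=0$, let
$$
Y^{t+1}_i=Y^t_i-\gamma\,g_t(i_{n_t})\prod_{m\ne n_t}\Sigma^t_m(i_m,j_{t,m}). \tag{4}
$$
This recursion is driven by the fibers that Algorithm 1 actually computes.

**Lemma 1.** *Under Assumptions 1–2 and (2)–(3), $\ \mathbb E|M^t_i-Y^t_i|\le4\gamma$ for all $t\le T$ and $i\in\mathcal I$.*

*Proof.* See Appendix A.

### C. A Sample-Optimal Variant

In (4), each fiber both supplies a new direction and helps fit the directions already found. The second task involves a dimension-free number of coefficients, so single entries suffice for it. This suggests the following algorithm.

> **Algorithm 2.**
> Initialize a core $C\in\mathbb R^{K\times\cdots\times K}$ at zero and put $\gamma'=\Lambda K^{-N-1/2}$. In round $k=0,\dots,K-1$, the model is
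> $$Y=\sum_{s\in\{0,\dots,k-1\}^N}C(s)\;g_{s_1,1}\circ\cdots\circ g_{s_N,N}.$$
> 1. Repeat $K^N$ times: draw $i\in\mathcal I$ uniformly and, for all $s\in\{0,\dots,k-1\}^N$ simultaneously, subtract $\gamma'\ell'(X_i,Y_i)\prod_m g_{s_m,m}(i_m)$ from $C(s)$.
> 2. Choose one of these $K^N$ steps uniformly, and let $Y'$ be the model just before it. For each mode $m$, let $g_{k,m}$ be a uniformly random mode-$m$ fiber of $\ell'(X,Y')$.
>
> Output the average $\bar Y$ of the models preceding the $K^{N+1}$ steps.

The output is obtained by averaging the cores, so its CP rank is at most $K^{N-1}$. In both algorithms, the sampled positions can be drawn before any data are seen.

## IV. Convergence Analysis

The sampled fibers need not span the factors of a good model. It is enough to approximate those factors up to an error that the residuals do not detect.

**Lemma 2.** *Let $G^0,\dots,G^{T-1}$ be random tensors with entries in $[-1,1]$. Suppose that, conditionally on $G^t$ and all earlier tensors and fibers, each $g_{t,m}$ is a uniformly random mode-$m$ fiber of $G^t$ with probability $p$, and is zero otherwise. Fix $\alpha\in(0,1]$ and $U=u_1\circ\cdots\circ u_N$ with $\|u_m\|=1$.*

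*Then there are scalars $c_{t,m}$, determined by $g_{0,m},\dots,g_{t,m}$ and satisfying $\sum_t c_{t,m}^2\le\alpha$, with the following property. Let $U^t$ be obtained from $U$ by replacing $u_m$ with $u_m^t=\sum_{s<t}c_{s,m}g_{s,m}$ in any fixed set of modes. Then*
$$
\frac1T\sum_{t<T}\mathbb E\big|\langle G^t,U^t-U\rangle\big|\le\frac{2^N-1}{\sqrt{\alpha pT}}.
$$

*Proof.* See Appendix B.

Each coefficient is fixed as soon as its fiber appears. This lets us treat (4) as online gradient descent over a growing dictionary, against a single comparison vector.

**Lemma 3.** *For $\gamma=\Lambda T^{-1/(2N)}$ and every fixed $M^\star$ with $\|M^\star\|_*\le\Lambda$,*
$$
\frac1T\sum_{t<T}\mathbb E\langle G^t,Y^t-M^\star\rangle\le\big(N+2^N\sqrt N\big)\gamma.
$$

*Proof.* See Appendix C.

These lemmas give the main result.

**Theorem 1.** *Suppose that Assumptions 1–2 and (2)–(3) hold, and let $C_N=4+N+2^N\sqrt N$. For every data tensor $X$, the iterates of Algorithm 1 satisfy*
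$$
\frac1T\sum_{t<T}\mathbb E\,F(M^t)\le\mathrm{OPT}_\Lambda+C_N\,\Lambda\,T^{-1/(2N)}.
$$

*Proof.* See Appendix D.

A uniformly chosen iterate therefore has expected excess loss at most $\varepsilon\in(0,1]$ after $T=\lceil(C_N\Lambda/\varepsilon)^{2N}\rceil$ fibers. With the smallest admissible $R$, the total cost is $\mathrm{poly}(\Lambda/\varepsilon)\sum_nI_n$, although the tensor has $\prod_nI_n$ entries.

**Remark 2 (short modes).** If a mode is too short for (3), repeat each of its indices equally often. This does not increase $\mathrm{OPT}_\Lambda$, and each new fiber is read from one original fiber. Afterwards, average the factor rows belonging to the same original index. This averages the model over the copies of each entry, so by convexity the loss does not increase.

**Remark 3 (width).** The width in (3) is far above practical values. For $\phi(a)=a^2/2$ without constraints, the proof needs only $R\ge4Q^2$. One can also run (4) directly with $G^t=\ell'(X,Y^t)$. The proof of Lemma 3 is unchanged, so the bound of Theorem 1 holds for these models. They have rank at most $T$ and need no condition on the dimensions.

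For binary data, the theorem gives an efficient estimator from $O(\max_nI_n)$ observations. Write $\pi(v)=1/(1+e^{-v})$.

**Corollary 1.** *Let $X_i\sim\mathrm{Bernoulli}(\pi(M_i^\star))$ independently, where $\|M^\star\|_*\le\Lambda$, and use the logistic loss. In the setting of Theorem 1, for uniformly random $t<T$ and $i\in\mathcal I$,*
$$
\mathbb E\,\mathrm{KL}\big(\pi(M^\star_i)\,\|\,\pi(M^t_i)\big)\le(C_N+1)\,\Lambda\,T^{-1/(2N)}.
$$

*Proof.* See Appendix D.

For Algorithm 2, the exponent in the number of fibers no longer depends on $N$.

**Theorem 2.** *Under Assumption 1, for every data tensor of any dimensions and every $K\ge1$, Algorithm 2 satisfies*
$$
\mathbb E\,F(\bar Y)\le\mathrm{OPT}_\Lambda+\frac{2^N\Lambda}{\sqrt K}.
$$
*It reads at most $K\sum_nI_n+K^{N+1}$ entries and uses $O\big(K^2\sum_nI_n+K^{2N+1}\big)$ operations.*

*Proof.* See Appendix E.

## V. Lower Bounds

In this section all modes have length $I$.

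### A. Arbitrary Sampling

**Theorem 3.** *Let $\ell(x,v)=|x-v|$, let $\Lambda^2$ be an integer dividing $I$, and let $S\ge\Lambda^2I$. Consider any randomized algorithm that reads at most $S$ entries, possibly adaptively, and returns a tensor $\hat M$. There is an $X$ with entries $\pm1$ for which*
$$
\mathbb E\,F(\hat M)-\mathrm{OPT}_\Lambda\ge\frac\Lambda5\sqrt{\frac IS}-\frac{2S}{I^N}.
$$

*Proof.* See Appendix F.

If $I\ge K^N$, Algorithm 2 reads at most $S=(N+1)KI$ entries, and $2S/I^N=O(1/K)$. For large $K\ge\Lambda^2$, Theorems 2 and 3 therefore match. In this range the optimal excess loss is $\Theta(\Lambda\sqrt{I/S})$, and it is attained efficiently.

### B. Full Gradients and Entry Sampling

Let $M^\star=\xi_1\circ\cdots\circ\xi_N$ with independent uniform sign vectors $\xi_n$. Draw $X_i\sim\mathrm{Bernoulli}(\pi(M_i^\star))$ independently and use the logistic loss. Then $\|M^\star\|_*\le1$ and $\mathbb EF(M^\star)<0.583$, while the zero model has loss $\log2>0.693$. By Theorem 1, a constant number of fibers gives expected loss below $0.63$.

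Call an entry-sampled method *row-local* if it works as follows. It keeps a state for each factor row, initialized independently of $X$. When a uniformly random entry is drawn, the states of its $N$ rows are updated as functions of those states and the observed value. Every other row may be updated from its own state. The final prediction for an entry depends on the states of its $N$ rows. All these functions may depend on time and on independent randomness.

This class contains uniformly entry-sampled SMD with entrywise constraints, for any width, step sizes and batch size. It also contains the Adam updates used in [3].

**Theorem 4.** *For this distribution of $X$, the following hold as $I\to\infty$.*

1. *Take $\phi(a)=a^2/2$, no constraints, and any fixed $R,\tau,\eta,T$. If $g_th_t^\top$ in Algorithm 1 is replaced by its average over all mode-$n_t$ fibers, then $\mathbb EF(M^t)\ge\log2-o(1)$ for all $t\le T$.*
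2. *Every row-local method using at most $I\log I/(6N)$ entries has expected loss at least $\log 2-o(1)$.*
3. *Suppose a polynomial-time algorithm reaches expected loss at most $0.63$ from $S\le I^{N/2}$ uniformly sampled entries. Then $S+1$ such entries suffice to distinguish $X$ from a tensor of independent fair bits, in polynomial time and with advantage $0.03-o(1)$.*

*Proof.* See Appendix G.

The task in part 3 is planted noisy $N$-XOR. For $N\ge3$ and each $\delta>0$, it is conjectured that polynomial-time algorithms have vanishing advantage when $S\le I^{N/2-\delta}$; see [8], [9] for evidence. Under this conjecture, entry sampling needs $I^{N/2-o(1)}$ observations where fiber sampling needs $O(I)$.

## VI. Conclusion

We have shown that over-parameterized SmartCPD reaches a global benchmark on arbitrary data after a dimension-free number of iterations, and that the structure of its sampling noise is responsible. The same mechanism gives an efficient algorithm with optimal sample size for convex Lipschitz losses.

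The results concern the loss and the fitted tensor. They do not give recovery of factors at the exact rank. They also do not cover nonnegativity constraints or the entropy kernel, because the initialization must be centered at zero. Whether a comparable guarantee holds in those settings is left open.

## References

[1] W. Pu, S. Ibrahim, X. Fu, and M. Hong, "Stochastic mirror descent for low-rank tensor decomposition under non-Euclidean losses," arXiv:2104.14562, 2021.

[2] D. Hong, T. G. Kolda, and J. A. Duersch, "Generalized canonical polyadic tensor decomposition," *SIAM Rev.*, 2020.

[3] T. G. Kolda and D. Hong, "Stochastic gradients for large-scale tensor decomposition," *SIAM J. Math. Data Sci.*, 2020.

[4] C. Battaglino, G. Ballard, and T. G. Kolda, "A practical randomized CP tensor decomposition," *SIAM J. Matrix Anal. Appl.*, 2018.

[5] X. Fu, S. Ibrahim, H.-T. Wai, C. Gao, and K. Huang, "Block-randomized stochastic proximal gradient for low-rank tensor factorization," *IEEE Trans. Signal Process.*, 2020.

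[6] I. Fatkhullin and N. He, "Taming nonconvex stochastic mirror descent with general Bregman divergence," *AISTATS*, 2024.

[7] N. Ghadermarzy, Y. Plan, and Ö. Yilmaz, "Learning tensors from partial binary measurements," *IEEE Trans. Signal Process.*, 2019.

[8] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," *COLT*, 2016.

[9] V. Feldman, W. Perkins, and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," *STOC*, 2015.

[10] A. Krishnamurthy and A. Singh, "Low-rank matrix and tensor completion via adaptive sampling," *NeurIPS*, 2013.

[11] A. Zhang, "Cross: Efficient low-rank tensor completion," *Ann. Statist.*, 2019.

[12] H. Luo, A. Ma, L. Stephan, and Y. Zhu, "Wedge sampling: Efficient tensor completion with nearly-linear sample complexity," preprint, 2026.

[13] A. Frieze, R. Kannan, and S. Vempala, "Fast Monte-Carlo algorithms for finding low-rank approximations," *J. ACM*, 2004.

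[14] P. Drineas and M. W. Mahoney, "A randomized algorithm for a tensor-based generalization of the singular value decomposition," *Linear Algebra Appl.*, 2007.

[15] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[16] X. Wang, C. Wu, J. D. Lee, T. Ma, and R. Ge, "Beyond lazy training for over-parameterized tensor decomposition," *NeurIPS*, 2020.

[17] D. Arvanitakis, V. Srinivas, and A. Vijayaraghavan, "Guarantees for alternating least squares in overparameterized tensor decompositions," *NeurIPS*, 2025.

[18] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[19] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Netw.*, 1996.

[20] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," *NeurIPS*, 2019.

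[21] Y. Bai and J. D. Lee, "Beyond linearization: On quadratic and higher-order approximation of wide neural networks," *ICLR*, 2020.

[22] A. Damian, J. D. Lee, and M. Soltanolkotabi, "Neural networks can learn representations with gradient descent," *COLT*, 2022.

[23] C. J. Hillar and L.-H. Lim, "Most tensor problems are NP-hard," *J. ACM*, 2013.

[24] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

---

# Supplementary Materials

## Appendix A. Proof of Lemma 1

Put $a_n^t=A_n^t/\tau$, $z_n=a_n^0$, $\kappa=\tau^NR=\gamma Q$ and $\nu=4\tau/c$. Then
$$
M^t_i=\frac\kappa R\sum_{r=1}^R\prod_n a_n^t(i_n,r).
$$
Since $\gamma\le1$, conditions (2)–(3) give
$$
\nu\le1/Q,\qquad R\ge4Q^2,\qquad Q\ge T,\qquad 8N\rho T^2\le1.
$$
We repeatedly use the following fact: on $[-1-\frac1{2N},1+\frac1{2N}]$, a product of at most $N$ numbers is bounded by $2$ in absolute value and is $2N$-Lipschitz in the maximum norm.

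**Step 1: removing the kernel.** We show by induction that every entry of $a^t-z$ has absolute value at most $4\rho t\le1/(2N)$.

Given this at time $t$, we have $|\eta\,g_t(k)h_t(r)|\le2\rho\tau$. On $[-2\tau,2\tau]$, Assumption 2 gives $|\phi''-1|\le\nu/2\le1/2$. Hence the equation
$$
\phi'(A')=\phi'\big(A_n^t(k,r)\big)-\eta\,g_t(k)h_t(r)
$$
has a solution within $4\rho\tau$ of $A_n^t(k,r)$. These solutions form a feasible matrix, so they are the mirror update. This proves the claim. By the mean value theorem, with $n=n_t$,
$$
a_n^{t+1}(k,r)=a_n^t(k,r)-\rho(1+\chi)\,g_t(k)\prod_{m\ne n}a_m^t(j_{t,m},r), \tag{5}
$$
where $\chi$ depends on $t,k,r$ and $|\chi|\le\nu$.

Let $b^t$ follow (5) with $\chi=0$, using the same initialization and the same $n_t,j_t,g_t$. The bound $|b^t-z|\le4\rho t$ holds for any vectors $g_t$ with entries in $[-1,1]$. The error $e_t=\max|a^t-b^t|$ satisfies
$$
e_{t+1}\le(1+2N\rho)e_t+2\rho\nu,
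$$
so $e_t\le3\rho\nu T$. Replacing $a$ by $b$ thus changes $M_i^t$ by at most $6N\kappa\rho\nu T\le\kappa\nu\le\gamma$.

**Step 2: averaging over components.** Condition on the whole sequence $(n_s,j_s)$, which is independent of the initialization. For a deterministic array $g=(g_s)$ with entries in $[-1,1]$, the columns of $b$ evolve separately. Therefore
$$
\prod_n b_n^t(i_n,r)=P_t(z^{(r)};g),
$$
where $P_t(\cdot\,;g)$ is a polynomial and $z^{(r)}$ collects the initial signs of component $r$.

Let $\bar P=\sum_\omega\bar P_\omega z^\omega$ be the formal polynomial obtained for $g\equiv-1$. Its coefficients are nonnegative. By induction on the recursion, they dominate the absolute values of the coefficients of $P_t(\cdot\,;g)$ for every $g$. Their sum is $\bar P(1,\dots,1)\le2$.

Put $\mu_t(g)=\mathbb E_zP_t(z;g)$. Each monomial in the signs has variance at most $1$, so
$$
\mathbb E\sup_g\Big|\frac1R\sum_rP_t(z^{(r)};g)-\mu_t(g)\Big|
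\le\sum_\omega\bar P_\omega\,\mathbb E\Big|\frac1R\sum_r(z^{(r)})^\omega-\mathbb Ez^\omega\Big|
\le\frac2{\sqrt R}.
$$
The bound is uniform in $g$. It therefore applies to the actual fibers, even though they depend on the initialization. Since $2\kappa/\sqrt R\le\gamma$, Steps 1 and 2 give
$$
\mathbb E\big|M_i^t-\kappa\mu_t(g)\big|\le2\gamma. \tag{6}
$$

**Step 3: computing the mean.** Call $i$ *fresh* if, in every mode $m$, the indices $i_m,j_{0,m},\dots,j_{T-1,m}$ are distinct. Assume that $i$ is fresh, fix a deterministic $g$, and consider one component. Write
$$
b_m^t(k)=z_m(k)+d_m^t(k),\qquad d_m^t(k)=-\rho\sum_{s<t}g_{s,m}(k)\,\beta_s,\qquad\beta_s=\prod_{m\ne n_s}b_m^s(j_{s,m}).
$$
By induction, $d^t$ depends only on the signs $z_m(j_{s,m})$ with $s<t$. The signs $z_m(i_m)$ and $z_m(j_{t,m})$ are centered and independent of each other and of $d^t$. It follows that $\mu_t=\mathbb E\prod_md_m^t(i_m)$ and that, with $n=n_t$,
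$$
\begin{aligned}
\mu_{t+1}-\mu_t&=-\rho\,g_t(i_n)\,\mathbb E\Big[\beta_t\prod_{m\ne n}d_m^t(i_m)\Big]\\
&=-\rho\,g_t(i_n)\,\mathbb E\prod_{m\ne n}d_m^t(j_{t,m})\,d_m^t(i_m).
\end{aligned}\tag{7}
$$

The variables $\zeta_s=\prod_{m\ne n_s}z_m(j_{s,m})$ are independent uniform signs, and $|\beta_s-\zeta_s|\le8N\rho T$. Hence
$$
d_m^t(k)=-\rho\big(x_m(k)+y_m(k)\big),\qquad x_m(k)=\sum_{s<t}g_{s,m}(k)\zeta_s,\qquad|y_m(k)|\le8N\rho T^2\le1.
$$
The vectors $x_m$ of different modes involve disjoint sets of the signs $\zeta_s$. Thus
$$
\mathbb E\prod_{m\ne n}x_m(j_{t,m})\,x_m(i_m)=T^{N-1}\prod_{m\ne n}\Sigma_m^t(i_m,j_{t,m}).
$$
By Khintchine's inequality, each $x_m(k)$ has $L^{2N-2}$ norm at most $\sqrt{2NT}$. Replace the $2N-2$ factors $x$ by $x+y$ one at a time and apply Hölder's inequality. The expectation changes by at most
$$
2N\cdot8N\rho T^2\cdot\big(2\sqrt{2NT}\big)^{2N-3}\le(8N)^{N+1}\rho\,T^{N+1/2}=T^{N-1}\cdot T^{-3/2}.
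$$
By (2), $\kappa\rho^{2N-1}T^{N-1}=\gamma$. So $\kappa$ times the increment (7) differs from the increment in (4) by at most $\gamma T^{-3/2}$. Since $\mu_0=0$, we obtain $|\kappa\mu_t(g)-Y_i^t|\le\gamma$ for every $g$ whenever $i$ is fresh.

**Step 4: collisions.** By a union bound, $i$ fails to be fresh with probability at most $NT^2/\min_nI_n\le1/(3Q)$. In all cases,
$$
|\kappa\mu_t(g)-Y_i^t|\le2\kappa+\gamma T\le3\gamma Q.
$$
Hence $\mathbb E|\kappa\mu_t(g)-Y_i^t|\le2\gamma$. Adding (6) proves the lemma. ∎

## Appendix B. Proof of Lemma 2

Put $e_m^t=u_m-u_m^t$ and choose $c_{t,m}=\alpha\langle g_{t,m},e_m^t\rangle$. This is the Widrow–Hoff rule [19]. Since $\|g_{t,m}\|\le1$ and $\alpha\le1$,
$$
\|e_m^{t+1}\|^2=\|e_m^t\|^2-\frac{2c_{t,m}^2}{\alpha}+c_{t,m}^2\|g_{t,m}\|^2\le\|e_m^t\|^2-\frac{c_{t,m}^2}\alpha.
$$
Therefore $\sum_tc_{t,m}^2\le\alpha$, $\|e_m^t\|\le1$ and $\|u_m^t\|\le2$.

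Let $\delta_{t,m}^2$ be the average of $\langle g,e_m^t\rangle^2$ over all mode-$m$ fibers $g$ of $G^t$. The sampling assumption gives $\mathbb Ec_{t,m}^2=\alpha^2p\,\mathbb E\delta_{t,m}^2$. By the Cauchy–Schwarz inequality,
$$
\frac1T\sum_{t<T}\mathbb E\,\delta_{t,m}\le(\alpha pT)^{-1/2}.
$$
Also $|\langle G^t,e_m^t\circ_mZ\rangle|\le\delta_{t,m}\|Z\|$ for every tensor $Z$ on the other modes.

Pass from $U$ to $U^t$ by replacing one factor at a time. The $l$-th replacement contributes a term $-e_m^t\circ_mZ$ with $\|Z\|\le2^{l-1}$. Summing over at most $N$ replacements proves the claim. ∎

## Appendix C. Proof of Lemma 3

We use the standard inequality for online gradient descent [18]. If $w^0=0$ and $w^{t+1}=w^t-\gamma\nabla^t$ in an inner product space, then for every $w^\star$,
$$
\sum_t\langle\nabla^t,w^t-w^\star\rangle\le\frac{\|w^\star\|^2}{2\gamma}+\frac\gamma2\sum_t\|\nabla^t\|^2. \tag{8}
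$$
It follows by expanding $\|w^{t+1}-w^\star\|^2$. It holds pathwise, so $w^\star$ may be random.

**The dictionary.** For $\sigma=(n,(s_m)_{m\ne n})$ with $n\in[N]$ and $0\le s_m<T$, let
$$
f_\sigma=T^{-(N-1)/2}\mathop{\circ}_{m\ne n}g_{s_m,m}.
$$
Call $\sigma$ *active* at time $t$ if all $s_m<t$. Consider families $w=(w_\sigma)$ with $w_\sigma\in\mathbb R^{I_n}$ and $\|w\|^2=\sum_\sigma\|w_\sigma\|^2$. Define
$$
\Phi_t(w)=\sum_{\sigma\text{ active}}w_\sigma\circ_nf_\sigma,\qquad
\nabla^t_\sigma=\mathbf 1\{\sigma\text{ active}\}\,f_\sigma(j_t)\,g_{t,n},
$$
where $f_\sigma(j_t)$ ignores the $n$-th coordinate of $j_t$.

Let $w^0=0$ and $w^{t+1}=w^t-\gamma\nabla^t$. A weight is still zero when its index first becomes active, so
$$
\Phi_{t+1}(w^{t+1})=\Phi_t(w^t)-\gamma\Phi_t(\nabla^t).
$$
Expanding the product in (4) now shows that $Y^t=\Phi_t(w^t)$. Moreover,
$$
\|\nabla^t\|^2=\|g_t\|^2\prod_{m\ne n_t}\Sigma^t_m(j_{t,m},j_{t,m})\le1.
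$$

Let $\mathcal H_t$ be the history before $(n_t,j_t)$ is drawn. If the active coordinates of $w$ are $\mathcal H_t$-measurable, averaging over $(n_t,j_t)$ gives
$$
\mathbb E\big[\langle\nabla^t,w\rangle\mid\mathcal H_t\big]=\frac1N\langle G^t,\Phi_t(w)\rangle. \tag{9}
$$

**The comparison vector.** Put $k=T^{1/N}$, so that $\gamma=\Lambda/\sqrt k$. For a rank-one tensor $U$ with unit factors, apply Lemma 2 with $p=1/N$ and $\alpha=k/T$, replacing modes $2,\dots,N$. Set
$$
w^\star_\sigma=T^{(N-1)/2}\Big(\prod_{m=2}^Nc_{s_m,m}\Big)u_1\qquad\text{for }\sigma=(1,(s_2,\dots,s_N)),
$$
and $w_\sigma^\star=0$ otherwise. Then $\Phi_t(w^\star)=U^t$ and $\|w^\star\|^2\le(\alpha T)^{N-1}=k^{N-1}$. The coordinates active at time $t$ are $\mathcal H_t$-measurable.

Apply this construction to each term of a nuclear decomposition of $M^\star$, and take the corresponding linear combination. The resulting $w^\star$ satisfies
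$$
\|w^\star\|^2\le\Lambda^2k^{N-1},\qquad
\frac1T\sum_t\mathbb E\langle G^t,\Phi_t(w^\star)-M^\star\rangle\le2^N\Lambda\sqrt{N/k}=2^N\sqrt N\,\gamma.
$$
By (8) and (9),
$$
\frac1T\sum_t\mathbb E\langle G^t,Y^t-\Phi_t(w^\star)\rangle\le N\Big(\frac{\Lambda^2k^{N-1}}{2\gamma T}+\frac\gamma2\Big)=N\gamma.
$$
Adding the two bounds proves the lemma. ∎

## Appendix D. Proofs of Theorem 1 and Corollary 1

Let $M^\star$ attain $\mathrm{OPT}_\Lambda$. By convexity,
$$
F(M^t)-F(M^\star)\le\langle G^t,M^t-Y^t\rangle+\langle G^t,Y^t-M^\star\rangle.
$$
Since $|G^t_i|\le1$, Lemma 1 bounds the expectation of the first term by $4\gamma$. Lemma 3 bounds the average of the second. This proves Theorem 1.

For the corollary, let $M^\star$ be the generating tensor. The logistic loss satisfies
$$
\frac1{|\mathcal I|}\sum_i\mathrm{KL}\big(\pi(M_i^\star)\,\|\,\pi(M_i^t)\big)=F(M^t)-F(M^\star)+\langle X-\pi(M^\star),M^t-M^\star\rangle.
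$$
Apply Theorem 1 conditionally on $X$ to the difference of losses.

In the last term, $\mathbb E\langle X-\pi(M^\star),M^\star\rangle=0$. Given the sampled positions, an unread entry of $X$ is independent of $M^t$ and contributes zero in expectation. The entries read form a fraction at most $T/\min_nI_n$ of the tensor, and $|M_i^t|\le2\gamma Q$ by Appendix A. By (3), they contribute at most $\gamma$. ∎

## Appendix E. Proof of Theorem 2

Let $M^\star$ attain $\mathrm{OPT}_\Lambda$. Denote the core, model and residual before step $t$ by $C^t$, $Y^t$ and $G^t=\ell'(X,Y^t)$. Let $k(t)$ be the round containing step $t$, and let $t_k$ be the step chosen in round $k$.

Apply Lemma 2 to the $K$ tensors $G^{t_k}$, with $p=\alpha=1$ and all modes replaced. Do this for each term of a nuclear decomposition of $M^\star$, with weights $\lambda_q$, and put
$$
C^\star(s)=\sum_q\lambda_q\prod_mc^{(q)}_{s_m,m}.
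$$
Then $\|C^\star\|_F\le\Lambda$. Let $U^k$ be the round-$k$ model with core $C^\star$. It is determined before round $k$ begins, as are the coefficients it uses. The choice of $t_k$ is uniform and independent of the steps of that round. Hence
$$
\frac1{K^{N+1}}\sum_t\mathbb E\langle G^t,U^{k(t)}-M^\star\rangle
=\frac1K\sum_k\mathbb E\langle G^{t_k},U^k-M^\star\rangle
\le\frac{(2^N-1)\Lambda}{\sqrt K}. \tag{10}
$$

The core follows $C^{t+1}=C^t-\gamma'\nabla^t$, where $\|\nabla^t\|_F^2\le K^N$. The conditional expectation of the Frobenius inner product of $\nabla^t$ with $C^t-C^\star$ is $\langle G^t,Y^t-U^{k(t)}\rangle$. By (8),
$$
\frac1{K^{N+1}}\sum_t\mathbb E\langle G^t,Y^t-U^{k(t)}\rangle\le\frac{\Lambda^2}{2\gamma'K^{N+1}}+\frac{\gamma'K^N}2=\frac\Lambda{\sqrt K}. \tag{11}
$$
Add (10) and (11). Convexity gives $F(Y^t)-F(M^\star)\le\langle G^t,Y^t-M^\star\rangle$, and Jensen's inequality gives the bound for $\bar Y$.

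Each core step costs $O(K^N)$. A mode-$m$ fiber is computed in $O(K^N+KI_m)$ operations by contracting the core first. This gives the stated cost. ∎

## Appendix F. Proof of Theorem 3

We use Assouad's method [24]. Split the indices of mode 2 into $D=\Lambda^2$ equal groups. A *cell* consists of the entries with a given $i_1$ and a given group of $i_2$. Give each of the $ID$ cells $q$ an independent uniform sign $\omega_q$, and let $M^\star=\omega_q$ on cell $q$.

The tensor $M^\star$ is a matrix of rank at most $D$ and norm $1$, repeated along the other modes. Its singular value decomposition gives $\|M^\star\|_*\le\sqrt D=\Lambda$.

Let $\theta=\sqrt{ID/(6S)}<1/2$, and draw independent $X_i\in\{\pm1\}$ with mean $\theta M_i^\star$. Then $\mathbb EF(M^\star)=1-\theta$.

Let $Z$ be $\hat M$ clipped to $[-1,1]$, so that $F(\hat M)\ge1-\langle X,Z\rangle$. Given $\omega$ and the algorithm's transcript, unread entries still have mean $\theta M_i^\star$. Therefore
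$$
\mathbb EF(\hat M)\ge1-\theta\,\mathbb E\langle M^\star,Z\rangle-2S/I^N.
$$

Let $\psi_q$ be the average of $Z$ on cell $q$, and let $S_q$ be the number of distinct entries read there. Flipping $\omega_q$ changes the law of one such entry by a KL divergence of $\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$. The chain rule for the transcript, followed by Pinsker's and Jensen's inequalities, gives
$$
\mathbb E[\omega_q\psi_q]\le\sqrt{\tfrac32\theta^2\,\mathbb ES_q}.
$$
Since $\sum_qS_q\le S$, averaging over the cells yields
$$
\mathbb E\langle M^\star,Z\rangle\le\theta\sqrt{3S/(2ID)}=\tfrac12.
$$
Thus $\mathbb E[F(\hat M)-\mathrm{OPT}_\Lambda]\ge\theta/2-2S/I^N$, and $\theta/2\ge(\Lambda/5)\sqrt{I/S}$. Some realization of $X$ attains at least this average. ∎

## Appendix G. Proof of Theorem 4

If $x$ is a fair bit independent of $v$, then
$$
\mathbb E\,\ell(x,v)=\mathbb E\log\big(2\cosh(v/2)\big)\ge\log2. \tag{12}
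$$

**Part 1.** Write the residual as $\frac12\tanh(M/2)-W$, where $W=X-\frac12$. The entries of $W$ are bounded, centered and pairwise uncorrelated. Let $B^t$ be the trajectory with the same initialization and modes, but with $W$ replaced by zero. It is independent of $X$.

Residuals are bounded by $1$, so the entries of both trajectories up to time $T$ are bounded independently of $I$. On such factors, the model and the update map are Lipschitz in the root-mean-square norm, with constants independent of $I$. This follows from multilinearity, the Cauchy–Schwarz inequality and the Lipschitz property of $\tanh$.

At the point $B^t$, the two update maps differ by $\eta$ times the contraction of $W$ with columns of $B^t$. Each entry of this contraction is an average of $I^{N-1}$ bounded, centered, uncorrelated terms. Its second moment is therefore $O(I^{1-N})$.

Induction gives $\mathbb E\|A^t-B^t\|=O(I^{-1/2})$, with a constant depending on the fixed parameters. Apply (12) to the model of $B^t$ and use the Lipschitz property of $F$.

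**Part 2.** Fix an entry $i$, and let $\mathcal R$ initially be the set of its $N$ rows. Scan the $S$ samples backwards in time. Whenever a sample uses a row in $\mathcal R$, mark it and add its rows to $\mathcal R$. The prediction at $i$ depends on $X$ only through the marked samples.

Say that a *collision* occurs if some sample uses at least two rows already in $\mathcal R$. Without a collision, every marked sample introduces a new row, and hence a new independent sign. Given the positions, the values of $X$ at $i$ and at the marked samples are then independent fair bits. By (12) and $\ell\ge0$, the expected loss at $i$ is at least $(1-\Pr[\text{collision}])\log2$.

Suppose $|\mathcal R|=r\ge N$. The next sample is marked with probability at most $r/I$, and it adds at most $N-1$ rows. The conditional expectation of the new value of $r^2$ is therefore at most $r^2(1+3N/I)$. So $\mathbb Er^2\le N^2e^{3NS/I}\le N^2\sqrt I$ throughout the scan.

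A sample causes a collision with probability at most $r^2/I^2$. Hence $\Pr[\text{collision}]\le SN^2I^{-3/2}=o(1)$.

**Part 3.** With $y=2x-1$,
$$
\ell(x,v)=\log2-\log\big(1+y\tanh(v/2)\big)\ge\log2-y\tanh(v/2).
$$
Run the algorithm on the first $S$ samples to obtain $\hat M$, and let $i$ be the last sampled position. Accept with probability
$$
\tfrac12+\tfrac12(2X_i-1)\tanh(\hat M_i/2).
$$
For the planted tensor, the acceptance probability is at least $\frac12+\frac12(\log2-0.63)>0.53$. For independent fair bits, it equals $\frac12$ unless position $i$ was sampled earlier, which has probability at most $S/I^N=o(1)$. ∎
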